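\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\len}{len}

\title{Coordinate Descent in an Arbitrary Order: Linear Convergence per Round and an Unavoidable Exponential Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coordinate descent under free steering, where the coordinates are selected in an arbitrary order. A round is a stretch of iterations, of any length, that selects every coordinate. For a class of problems containing the SVM dual, the Lasso and all solvable box-constrained convex quadratic programs, we prove that every round reduces the optimality gap by a fixed factor and that the iterates converge along a path of bounded length. With $n$ coordinates and the other constants fixed, $2^{O(n)}$ rounds halve the gap. We then show that exponentially many rounds can be necessary. There are positive definite matrices with condition number below $10^4$ on which the Gauss--Seidel method, in a suitable periodic order, needs $2^{\Omega(n)}$ rounds to halve the gap. Its path can also be exponentially long.
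\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\Big\{F(x):=f(x)+\sum_{i=1}^n\psi_i(x^{(i)})\Big\},
\end{equation}
where $f$ is smooth and convex and each $\psi_i$ is convex, for instance the indicator function of an interval. At iteration $k$ a coordinate descent method changes one coordinate $i_k$.

The Feasible Descent Method (FDM) of Luo and Tseng \cite{LT93} views an iteration as a projected gradient step whose error and whose decrease are both controlled by the step length. Ma, Tappenden and Tak\'a\v{c} \cite{MTT} imposed these conditions on single coordinate updates. They proved linear convergence under weak strong convexity when $i_k$ is uniformly random. Their coordinate-wise conditions hold for every realization of $i_k$, so they make sense for any order. Allowing any order that neglects no coordinate forever is called \emph{free steering}, and goes back to Ostrowski \cite{Ost}. This leads to the question:
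\begin{center}\it
How fast does coordinate descent converge if all we know\\ is that each coordinate keeps being selected?
\end{center}

Time must be counted in \emph{rounds}, that is, stretches of consecutive iterations in which every coordinate is selected at least once. The usual bounds deteriorate with the length of a round. This could be an artifact of the proofs, since no additional update increases $F$. We show that the dependence on the length can indeed be removed. The price is an exponential dependence on $n$, and we show that this price must be paid even for well conditioned quadratics.

\subsection{Assumptions and Notations}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The starting point satisfies $F(x_0)<\infty$, and $\LL=\{x:F(x)\le F(x_0)\}$. The optimal value is $F^*$. The \emph{window} $[s,t)$ consists of the iterations $s,\dots,t-1$, which lead from $x_s$ to $x_t$.

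\begin{assumption}\label{asm:smooth}
The function $f:\R^n\to\R$ is convex with an $L$-Lipschitz gradient. Each $\psi_i$ is proper, closed and convex.
\end{assumption}

For $S\subseteq[n]$, define the \emph{slice} through $x$ and the gap on that slice by
\[
X_S(x)=\{y:\ y^{(j)}=x^{(j)}\ \ \forall j\notin S\},\qquad
g_S(x)=F(x)-\inf_{y\in X_S(x)}F(y).
\]
Let $X_S^*(x)$ be the set of minimizers of $F$ on $X_S(x)$.

\begin{assumption}[Hereditary weak strong convexity]\label{asm:wsc}
There is $\kappa>0$ such that, for all $x\in\LL$ and $S\subseteq[n]$, the set $X_S^*(x)$ is nonempty and
\begin{equation}\label{eq:wsc}
g_S(x)\ge\kappa\,\dist(x,X_S^*(x))^2 .
\end{equation}
\end{assumption}

The case $S=[n]$ is the weak strong convexity of \cite{MTT}, also called quadratic growth \cite{NNG}, restricted to $\LL$. If $f$ is $\mu$-strongly convex, Assumption~\ref{asm:wsc} holds with $\kappa=\mu/2$.

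\subsection{Applications}

We call \eqref{eq:P} \emph{structured} if it has a solution, each $\psi_i$ is proper and polyhedral, and
\begin{equation}\label{eq:struct}
f(x)=h(Ex)+q^Tx,
\end{equation}
where $E$ is any matrix and $h$ has a Lipschitz gradient and is strongly convex on bounded sets. The solution set may be unbounded. Section~\ref{sec:EB} shows that structured problems satisfy our assumptions.

\paragraph{Quadratic programs and the SVM dual.}
Every solvable convex quadratic program over a box is structured. This covers the SVM dual and symmetric monotone linear complementarity problems.

\paragraph{Lasso and sparse logistic regression.}
Here $\psi_i$ is a multiple of $|\cdot|$, and $h$ is the squared or logistic loss.

\paragraph{Active set strategies.}
Solvers for these problems often iterate on a subset of the coordinates until a tolerance is met, and only then return to the others \cite{FHT,Hsieh}. The length of their rounds is not fixed in advance.

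\subsection{Related work}

Ostrowski \cite{Ost} proved that free steering converges for positive definite linear systems. There are extensions to uniformly convex functions \cite{OR} and to the primal iterates of dual ascent methods \cite{HD,Kiwiel}. For problems of the form \eqref{eq:struct}, Luo and Tseng \cite{LT92} proved linear convergence of the iterates under the almost cyclic rule, in which rounds have bounded length. Global rates are known for cyclic \cite{WL}, almost cyclic \cite{Hong} and random \cite{MTT} orders.

For unconstrained quadratics, coordinate minimization is a product of orthogonal projections. Unrestricted products converge when every subfamily of the subspaces is regular \cite{Bau,PRZ}. G\"unt\"urk and Thao \cite{GT} proved that the trajectories then have bounded length, and Bauschke and Tung \cite{BT} extended this to polyhedral cones. We borrow from this literature the induction on the number of distinct indices in a product. Without regularity, products of projections in Hilbert space can diverge in norm \cite{KP}.

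Good rates per round are known under special structure. Strict diagonal dominance gives a contraction in the maximum norm in each round \cite{CM}. Pairwise averaging contracts by $1-\Omega(n^{-2})$ over any window whose pairs connect all $n$ nodes \cite{NOOT}. To our knowledge, it was not known whether a bound polynomial in $n$ and the condition number holds for all positive definite matrices.

\subsection{Contributions}

\begin{itemize}
\item {\bf Linear convergence in every order.} Each round contracts $F-F^*$ by a factor that depends on neither the order nor the length of the round (Theorem~\ref{thm:rate}). For the SVM dual, the duality gap also converges linearly.
\item {\bf Convergence of the iterates.} The path has uniformly bounded length (Theorem~\ref{thm:length}). For structured problems this removes the almost cyclic rule from the theorem of Luo and Tseng.
\item {\bf An exponential lower bound.} No polynomial bound exists. At a fixed, sufficiently large condition number, the worst-case number of Gauss--Seidel rounds needed to halve the gap is $2^{\Theta(n)}$ (Theorem~\ref{thm:lower}).
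\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:FDM} defines the framework and Section~\ref{sec:CA} gives the upper bounds. Section~\ref{sec:EB} verifies Assumption~\ref{asm:wsc} for structured problems. Section~\ref{sec:LB} presents the lower bound, Section~\ref{sec:SVM} treats the SVM dual, and Section~\ref{sec:sum} concludes. The proofs are in the appendix.

\section{Free-Steering Feasible Descent Method}\label{sec:FDM}

The following definition is the randomized coordinate FDM of \cite{MTT}, with the requirement on $i_k$ deleted and the projection replaced by a proximal map.

\begin{definition}[Free-Steering Feasible Descent Method (FS-FDM)]
A sequence $\{x_k\}$ is generated by FS-FDM with parameters $\beta\ge0$ and $\zeta,\bar\omega>0$ if, for every $k$, there are $i=i_k\in[n]$, $\omega_k\ge\bar\omega$ and $z_k\in\R$ such that $x_{k+1}^{(j)}=x_k^{(j)}$ for $j\ne i$ and
\begin{align}
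x_{k+1}^{(i)}&=\prox_{\omega_k\psi_i}\big(x_k^{(i)}-\omega_k(\nabla_if(x_k)-z_k)\big),\label{eq:F1}\\
|z_k|&\le\beta\|x_{k+1}-x_k\|,\label{eq:F2}\\
F(x_{k+1})&\le F(x_k)-\zeta\|x_{k+1}-x_k\|^2.\label{eq:F3}
\end{align}
\end{definition}

The index $i_k$ may depend on the whole history. Let $L_i>0$ be a Lipschitz constant of $\nabla_if$ along coordinate $i$.

\begin{algorithm}[h]
\caption{Free-steering coordinate descent}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE select any $i=i_k\in[n]$ and keep the other coordinates fixed
\STATE Option I: choose $x_{k+1}^{(i)}$ to minimize $F$
\STATE Option II: set $x_{k+1}^{(i)}=\prox_{\omega_k\psi_i}(x_k^{(i)}-\omega_k\nabla_if(x_k))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fit}
Let Assumption~\ref{asm:smooth} hold. If $F$ is $\gamma$-strongly convex on every segment in $\LL$ parallel to an axis, then Option I is FS-FDM with $\omega_k=1$, $\beta=L+1$ and $\zeta=\gamma/2$. If $\bar\omega\le\omega_k\le(2-\epsilon)/L_{i_k}$ with $\epsilon\in(0,2)$, then Option II is FS-FDM with $\beta=0$ and $\zeta=\epsilon\min_iL_i/4$.
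\end{lemma}

\section{Convergence Analysis}\label{sec:CA}

Define
\begin{equation}\label{eq:c}
\bar\beta=L+\frac1{\bar\omega}+\beta,\qquad
c_m=\Big(1+\frac{2\bar\beta^2}{\kappa\zeta}\Big)\Big(1+\frac{16L}{\kappa}\Big)^{m-1}\quad(m\ge1).
\end{equation}

\begin{theorem}[Linear convergence per round]\label{thm:rate}
Let Assumptions~\ref{asm:smooth} and \ref{asm:wsc} hold and let $\{x_k\}$ be generated by FS-FDM. Then every round $[s,t)$ satisfies
\[
F(x_t)-F^*\le\Big(1-\frac1{c_n}\Big)(F(x_s)-F^*).
\]
\end{theorem}

The proof treats a whole window as one feasible descent step on its slice. The error of this step is the change in each partial derivative since that coordinate was last updated. This change occurs in a window with fewer distinct coordinates, so it can be bounded by induction.

\begin{theorem}[Convergence of the iterates]\label{thm:length}
Under the same hypotheses, put $\ell=\zeta^{-1/2}(16c_n)^{n/2}$. Every window satisfies
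\begin{equation}\label{eq:length}
\sum_{k=s}^{t-1}\|x_{k+1}-x_k\|\le\ell\sqrt{F(x_s)-F(x_t)} .
\end{equation}
Hence $x_k$ converges to a point $x_\infty$. If $[0,k)$ contains $r$ disjoint rounds, then
\[
\|x_k-x_\infty\|\le\ell\,(1-1/c_n)^{r/2}\sqrt{F(x_0)-F^*}.
\]
If every coordinate is selected infinitely often, then $x_\infty$ solves \eqref{eq:P}.
\end{theorem}

\subsection{Comparison with the Results in Related Literature}

The first factor of $c_n$ has the form of the FDM constants in \cite{MTT,NNG}. The second is the cost of an arbitrary order. For cyclic or uniformly random orders, the bounds of \cite{MTT,WL} are much better than ours. Our bounds remain valid when the lengths of the rounds grow arbitrarily fast, which \cite{Hong,LT92} exclude. The results of \cite{BT,GT} concern relaxed projections onto fixed sets, while Theorem~\ref{thm:length} covers coordinate steps with constraints, nonsmooth terms, nonquadratic losses and errors.

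\section{A Uniform Error Bound on Slices}\label{sec:EB}

Assumption~\ref{asm:wsc} asks for one constant on infinitely many slices. For a structured problem, moving a slice changes only the right-hand side of the linear system that describes its minimizers. Hoffman's constant \cite{Hof} does not depend on the right-hand side. The usual argument for an error bound \cite{NNG,WL} therefore applies to all slices at once.

\begin{theorem}\label{thm:hoffman}
A structured problem satisfies Assumptions~\ref{asm:smooth} and \ref{asm:wsc}. More precisely, $E\LL$ is bounded and one can take
\[
\frac1\kappa=2\Theta^2\Big(\frac{1+2H^2}{\mu}+F(x_0)-F^*\Big).
\]
Here $\mu$ is a strong convexity modulus of $h$ on $E\LL$, $H=\sup_{x\in\LL}\|\nabla h(Ex)\|$, and $\Theta$ depends only on $E$, $q$ and the $\psi_i$.
\end{theorem}

If $E$ has no zero column, Lemma~\ref{lem:fit} applies to Option I with $\gamma=\mu\min_i\|Ee_i\|^2$, where $e_i$ is the $i$-th unit vector.

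\section{An Exponential Lower Bound for Gauss--Seidel}\label{sec:LB}

For $F(x)=\frac12x^TAx=\frac12\|x\|_A^2$ with $A$ positive definite, Option I is the Gauss--Seidel method.

\begin{theorem}\label{thm:lower}
Let $n\ge22$ and $d=\lfloor(n-1)/21\rfloor$. There is a symmetric matrix $A\in\R^{n\times n}$ with all eigenvalues in $[1/87,\,108]$ for which the Gauss--Seidel method has the following properties.
\begin{enumerate}
\item[(i)] There are $x_0\neq0$ and a periodic order, divided into consecutive rounds $[t_r,t_{r+1})$ with $t_0=0$, such that
\[
F(x_{t_r})\ge(1-2^{1-d})^r\,F(x_0)\qquad\text{for all }r\ge1 .
\]
\item[(ii)] There are $x_0\ne0$ and a finite order such that $\sum_k\|x_{k+1}-x_k\|_A\ge(3/2)^d\|x_0\|_A$.
\end{enumerate}
\end{theorem}

In (i), at least $2^{d-2}$ rounds are needed to halve $F$. For matrices with spectrum in $[1/87,108]$, all parameters in \eqref{eq:c} can be taken to be absolute constants. Theorems~\ref{thm:rate} and \ref{thm:lower} thus show that the worst case over this class is $2^{\Theta(n)}$ rounds.

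The construction is recursive. Suppose that some order sends a vector $p$ to $-\lambda p$, with $\lambda$ close to $1$. If we run this order while keeping one new coordinate minimized, it acts on the new coordinate almost as a reflection. We use $21$ such reflections, all driven by the same old coordinates, to reverse a vector about ten times as long as $p$. The loss is incurred $21$ times, but it is compared with an objective value about a hundred times as large. Each group of $21$ new coordinates at least halves $1-\lambda$.

\begin{remark}
Changing the step rule does not help. By Lemma~\ref{lem:window} with $|S|=1$, repeating one coordinate in any FS-FDM drives it to its exact minimizer. An adversary can therefore reproduce any finite Gauss--Seidel trajectory to any accuracy.
\end{remark}

\subsection{Comparison with the Results in Related Literature}

When each coordinate is used once per round, $O(\log^2n)$ rounds halve $F$ at bounded condition number \cite{Osw}. The separation between cyclic and random orders found by Sun and Ye \cite{SY} is polynomial in $n$.

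Any $n$ consecutive rounds contain $1,\dots,n$ as a subsequence. Hence the order in (i) is the cyclic order with extra exact minimizations inserted. These insertions raise the number of sweeps needed from $O(\log^2n)$ to $2^{\Omega(n)}$. The same holds for the Gibbs sampler with target $\mathcal N(0,A^{-1})$, measured in relative entropy. Started from $\mathcal N(x_0,A^{-1})$, it has law $\mathcal N(x_k,A^{-1})$ (see \cite{RS}), whose relative entropy is $F(x_k)$. Holroyd \cite{Hol} showed in discrete examples that extra updates can delay mixing.

The divergent products of \cite{KP} also rotate a vector slowly and replace projections by long products, and we use both devices. Those examples rely on angles that tend to zero. In Theorem~\ref{thm:lower} the condition number stays bounded. In particular, (ii) shows that the length bound of \cite{GT} must grow exponentially with the number of subspaces, even for hyperplanes whose normals form a uniformly well conditioned basis.

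\section{Linear Convergence of the SVM Duality Gap in Any Order}\label{sec:SVM}

Let $a_1,\dots,a_n$ be the training points multiplied by their labels, with $0<\|a_i\|\le1$, and let $\nu>0$. Put $w(x)=\frac1{\nu n}\sum_ix^{(i)}a_i$. The primal objective and the negated dual objective are
\[
P(w)=\frac1n\sum_{i=1}^n\max\{0,1-a_i^Tw\}+\frac\nu2\|w\|^2,\qquad
F(x)=\frac\nu2\|w(x)\|^2-\frac1n\one^Tx\quad(x\in[0,1]^n).
\]
For uniform sampling, \cite{MTT} proves that the expected duality gap converges linearly. Counted in rounds, this holds along every order.

\begin{corollary}\label{cor:svm}
Apply Option I to this problem from $x_0=0$. If $[0,k)$ contains $r$ disjoint rounds, then
\[
P(w(x_k))+F(x_k)\le2\big(1+\sqrt{2/\nu}\big)(1-1/c_n)^{r/2}.
\]
\end{corollary}

\section{Summary}\label{sec:sum}

The coordinate-wise feasible descent conditions give a linear rate per round and convergent iterates in every order, provided weak strong convexity holds on all slices. Structured problems have this property. The number of rounds is exponential in $n$ in the worst case, already for Gauss--Seidel at condition number below $10^4$. We have not determined the best base of the exponential, or whether the slowdown occurs for condition numbers close to $1$.

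\appendix
\section{Proofs}

We use one fact repeatedly. If $\hat x$ minimizes $F$ on a slice and $y$ lies in that slice, the optimality condition at $\hat x$ gives
\begin{equation}\label{eq:breg}
F(y)-F(\hat x)\ge f(y)-f(\hat x)-\ve{\nabla f(\hat x)}{y-\hat x}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:fit}}

The argument follows \cite{MTT}. Let $i=i_k$ and $\delta=x_{k+1}^{(i)}-x_k^{(i)}$. For Option I, optimality gives $x_{k+1}^{(i)}=\prox_{\psi_i}(x_{k+1}^{(i)}-\nabla_if(x_{k+1}))$. This is \eqref{eq:F1} with $z_k=\nabla_if(x_k)-\nabla_if(x_{k+1})+\delta$, and $|z_k|\le(L+1)|\delta|$. Strong convexity on the segment $[x_k,x_{k+1}]$ gives \eqref{eq:F3}.

For Option II take $z_k=0$. The optimality condition of the proximal step and the descent lemma give
\[
F(x_k)-F(x_{k+1})\ge(1/\omega_k-L_i/2)\delta^2\ge\epsilon L_i\delta^2/4 .
\]
This proves \eqref{eq:F3}.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

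The theorem is the case $S=[n]$ of the first inequality below.

\begin{lemma}\label{lem:window}
Let $S$ be the set of coordinates selected in $[s,t)$, let $m=|S|\ge1$, and let $\Delta=F(x_s)-F(x_t)$. Then
\[
g_S(x_s)\le c_m\Delta,\qquad\|\nabla f(x_s)-\nabla f(x_t)\|^2\le8Lc_m\Delta .
\]
\end{lemma}

\begin{proof}
We use induction on $m$. List $S$ as $j_1,\dots,j_m$ so that the times of last selection in the window satisfy $t-1=k_1>k_2>\dots>k_m$. The window $[k_l+1,t)$ selects exactly $j_1,\dots,j_{l-1}$, and $F$ decreases on it by at most $\Delta$. Put $c_0=0$. The induction hypothesis gives
\begin{equation}\label{eq:stale}
\|\nabla f(x_t)-\nabla f(x_{k_l+1})\|^2\le8Lc_{l-1}\Delta\qquad(1\le l\le m),
\end{equation}
the case $l=1$ being trivial.

Fix $l$ and write $j=j_l$, $k=k_l$. By \eqref{eq:F1},
\[
u_j:=-\nabla_jf(x_k)+z_k-\big(x_{k+1}^{(j)}-x_k^{(j)}\big)/\omega_k
\ \in\ \partial\psi_j(x_{k+1}^{(j)})=\partial\psi_j(x_t^{(j)}).
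\]
Set $\xi^{(j)}=\nabla_jf(x_t)+u_j$ for $j\in S$, and $\xi^{(j)}=0$ otherwise. By \eqref{eq:F2},
\[
|\xi^{(j_l)}|\le\bar\beta\|x_{k_l+1}-x_{k_l}\|+\|\nabla f(x_t)-\nabla f(x_{k_l+1})\|.
\]
Squaring, summing over $l$, and using \eqref{eq:F3} and \eqref{eq:stale}, we get
\[
\|\xi\|^2\le\Big(\frac{2\bar\beta^2}{\zeta}+16L\sum_{l=1}^{m-1}c_l\Big)\Delta .
\]
The vector $\xi$ is a subgradient at $x_t$ of $F$ restricted to the slice $X_S(x_t)=X_S(x_s)$. By \eqref{eq:wsc},
\[
g_S(x_t)\le\|\xi\|\dist(x_t,X_S^*(x_t))\le\|\xi\|\sqrt{g_S(x_t)/\kappa},
\]
so $g_S(x_t)\le\|\xi\|^2/\kappa$. Summing the geometric series in \eqref{eq:c} gives
\[
g_S(x_s)=\Delta+g_S(x_t)\le\Big(c_1+\frac{16L}\kappa\sum_{l=1}^{m-1}c_l\Big)\Delta=c_m\Delta .
\]
Finally, let $\hat x\in X_S^*(x_s)$. The right-hand side of \eqref{eq:breg} is at least $\frac1{2L}\|\nabla f(y)-\nabla f(\hat x)\|^2$ \cite[Theorem 2.1.5]{Nes}. Thus $\nabla f(x_s)$ and $\nabla f(x_t)$ both lie within $\sqrt{2Lc_m\Delta}$ of $\nabla f(\hat x)$. This gives the second inequality.
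\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}

We prove \eqref{eq:length} with the constant $\ell_m=\zeta^{-1/2}(4\sqrt{c_n})^m$ for windows that select at most $m$ coordinates. The case $m=0$ is trivial.

Let a window select the set $S$, with $|S|=m\geq 1$. Cut it from left to right into pieces $1,\dots,R$, closing a piece as soon as it has selected all of $S$. The last piece may be incomplete. Let $\Delta_r$ be the decrease of $F$ on piece $r$. Without its last iteration, a piece selects at most $m-1$ coordinates. Its path length is therefore at most
\[
\ell_{m-1}\sqrt{\Delta_r}+\sqrt{\Delta_r/\zeta}\le2\ell_{m-1}\sqrt{\Delta_r}.
\]
Put $\Gamma_r=\Delta_r+\dots+\Delta_R$ and $\Gamma_{R+1}=0$. The value of $g_S$ at the start of piece $r$ is at least $\Gamma_r$. So Lemma~\ref{lem:window} gives $\Gamma_r\le c_n\Delta_r$ for $r<R$, and this is trivial for $r=R$. If $\Gamma_r>0$, then
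\[
\sqrt{\Delta_r}\le\sqrt{c_n}\,\frac{\Gamma_r-\Gamma_{r+1}}{\sqrt{\Gamma_r}}\le2\sqrt{c_n}\big(\sqrt{\Gamma_r}-\sqrt{\Gamma_{r+1}}\big).
\]
Pieces with $\Gamma_r=0$ have length zero. Summing over $r$ bounds the total length by $4\sqrt{c_n}\,\ell_{m-1}\sqrt{\Gamma_1}$, which completes the induction.

It follows that $x_k$ converges and that $\|x_k-x_\infty\|\le\ell\sqrt{F(x_k)-F^*}$. The rate follows from Theorem~\ref{thm:rate}. If every coordinate is selected infinitely often, there are infinitely many disjoint rounds. Then $F(x_k)\to F^*$, and $F(x_\infty)=F^*$ because $F$ is closed.\qed

\subsection{Proof of Theorem~\ref{thm:hoffman}}

Assumption~\ref{asm:smooth} is immediate. Write $F(x)=h(Ex)+\varphi(x)$, where $\varphi$ is polyhedral, and let $x^*$ be a solution. By \eqref{eq:breg}, $E\LL$ lies in a sublevel set of $u\mapsto h(u)-\ve{\nabla h(Ex^*)}{u}$. This convex function has a unique minimizer, so its sublevel sets are bounded. Hence $\mu>0$ exists and $H<\infty$.

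Fix $x\in\LL$ and $S$. The set $\{(Ey,t):y\in X_S(x),\ \varphi(y)\le t\}$ is a polyhedron. Its points $(u,t)$ with $h(u)+t\le F(x)$ form a nonempty closed set. This set is bounded, since $u\in E\LL$ and $F^*\le h(u)+t\le F(x)$. So $h(u)+t$ attains its minimum, and there is $\hat x\in X_S^*(x)$.

Consider the following system in $(y,t)$:
\begin{equation}\label{eq:sys}
\varphi(y)\le t,\qquad y^{(j)}=x^{(j)}\ \ (j\notin S),\qquad Ey=E\hat x,\qquad t=\varphi(\hat x).
\end{equation}
The first condition is a fixed finite system of linear inequalities. The system is solvable, and each solution has $y\in X_S^*(x)$. Hoffman's theorem \cite{Hof} states that the distance from a point to the solution set of a solvable linear system is at most a constant times the norm of its constraint violation, and that the constant depends only on the coefficient matrix. Let $\Theta$ be the largest such constant for \eqref{eq:sys} over the finitely many $S$. Applied to the point $(x,\varphi(x))$, this gives
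\[
\dist(x,X_S^*(x))^2\le\Theta^2\big(\|E(x-\hat x)\|^2+|\varphi(x)-\varphi(\hat x)|^2\big).
\]
Let $g=g_S(x)$. By \eqref{eq:breg}, $\|E(x-\hat x)\|^2\le2g/\mu$. Also $|\varphi(x)-\varphi(\hat x)|\le g+H\|E(x-\hat x)\|$. Therefore
\[
\dist(x,X_S^*(x))^2\le\Theta^2\big(2(1+2H^2)g/\mu+2g^2\big),
\]
and $g\le F(x_0)-F^*$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to treat $n=21d+1$. For other $n$, append an identity block to $A$, start the added coordinates at zero, and select them once in each round.

\paragraph{Step 1: products of projections.}
Let $b_1,\dots,b_n$ be a basis of a Euclidean space $V$. Put $Bx=\sum_ix^{(i)}b_i$ and $A=B^*B$. In the variable $y=Bx$ we have $\|x\|_A=\|y\|$, and minimization in coordinate $i$ is the map $y\mapsto P_{b_i}y$. Here $P_b$ is the orthogonal projection onto $b^\perp$.

A \emph{word} is a finite sequence of basis vectors. It is \emph{covering} if it contains all of them. We use the same letter $W$ for a word and for the corresponding product of projections. Let $\len(W,y)$ be the length of the path that $W$ produces from $y$. This is a seminorm in $y$. By Theorem~\ref{thm:length}, $\len(W,y)\le C\|y\|$, where $C$ depends on the basis but not on $W$.

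If an operator $T$ is a limit of words, let $\Lambda(T,y)$ be the supremum of $\limsup_m\len(W_m,y)$ over all sequences of words $W_m\to T$. Concatenating words and using the uniform bound on the seminorms gives
\begin{equation}\label{eq:super}
\Lambda(T'T,y)\ge\Lambda(T,y)+\Lambda(T',Ty).
\end{equation}

A \emph{flip} is a triple $(T,p,\lambda)$ such that $T$ is a limit of covering words, $\|p\|=1$, $\lambda\in[0,1)$ and $Tp=-\lambda p$. We start from $V=\R$ with the basis $\{1\}$ and the flip $(0,1,0)$, for which $\Lambda(T,p)=1$. Given a basis with a flip, Steps 2--4 add $21$ vectors and produce a flip $(T',p',\lambda')$ with
\begin{equation}\label{eq:goal}
1-\lambda'<\tfrac12(1-\lambda),\qquad\Lambda(T',p')>\tfrac32\Lambda(T,p).
\end{equation}

\paragraph{Step 2: the new basis.}
Let $N=21$. In $\R^N\oplus\R^2$ define the unit vectors
\[
v_j=\tfrac1{\sqrt2}\big(e_j,\ \cos\tfrac{\pi j}N,\ \sin\tfrac{\pi j}N\big),\qquad\tilde v_j=(-1)^{j-1}v_j\qquad(1\le j\le N),
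\]
and let $U$ be their span. Define $M:\R^N\to U$ by $M\alpha=\sum_j\alpha_j\tilde v_j$. The Gram matrix of the $v_j$ has entries $\frac12\delta_{jl}+\frac12\cos\frac{\pi(j-l)}N$, so its eigenvalues are $\frac12$ and $\frac12+\frac N4$. Hence
\begin{equation}\label{eq:M}
\|M\|^2=5.75<2.4^2,\qquad\|M^{-1}\|=\sqrt2 .
\end{equation}
Let $Q$ be the orthogonal map that sends $e_j$ to $e_{j+1}$ for $j<N$, sends $e_N$ to $-e_1$, and rotates $\R^2$ by $\pi/N$. Then $v_j=Q^{j-1}v_1$, $Q^N=-I$ and $QU=U$.

Put $V'=V\oplus U$. Let $D=I+(\sqrt2-1)pp^*$ be the map of $V$ that stretches $p$ by $\sqrt2$. The new basis of $V'$ consists of
\[
Db\quad(b\text{ in the old basis}),\qquad a_j=p-\tilde v_j\quad(1\le j\le N).
\]

\paragraph{Step 3: running the old flip with $a_j$ kept minimized.}
Let $s_j=(p+\tilde v_j)/\sqrt2$. Let $J_j:V\to V'$ be the isometry that fixes $V\cap p^\perp$ and sends $p$ to $s_j$. We have the orthogonal decomposition
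\begin{equation}\label{eq:dec}
V'=J_jV\ \oplus\ \R a_j\ \oplus\ (U\cap\tilde v_j^\perp).
\end{equation}
Since $Db-J_jb=\ve bp\,a_j/\sqrt2$, the pairs $\{a_j,Db\}$ and $\{a_j,J_jb\}$ span the same plane. Alternating projections onto two subspaces converge to the projection onto their intersection. So, in the decomposition \eqref{eq:dec},
\begin{equation}\label{eq:lift}
\lim_{m\to\infty}(P_{Db}P_{a_j})^m=J_jP_bJ_j^{-1}\oplus0\oplus I .
\end{equation}
In covering words that converge to $T$, replace each letter $b$ by $(P_{Db}P_{a_j})^m$, with $m$ large enough for each word. This shows that
\[
T_j:=J_jTJ_j^{-1}\oplus0\oplus I
\]
is a limit of words containing $a_j$ and every $Db$. Therefore $T':=T_N\cdots T_1$ is a limit of covering words.

We have $T_js_j=-\lambda s_j$ and $T_ja_j=0$. For scalars $\alpha,\alpha'$ and $u'\in U\cap\tilde v_j^\perp$, this gives
\begin{equation}\label{eq:avg}
T_j(\alpha p+\alpha'\tilde v_j+u')=-\lambda\,\frac{\alpha+\alpha'}2\,(p+\tilde v_j)+u' .
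\end{equation}
Next, let $y\in\R p\oplus U$ and let $W$ be an old word. Apply to $y$ the operators \eqref{eq:lift} that correspond to the letters of $W$. The component of this path in $J_jV$ is the image under $J_j$ of the path of $W$ from $\ve y{s_j}p$. Its length is thus $|\ve y{s_j}|\len(W,p)$. Adding the other components and the intermediate points can only increase the length. Passing to the limit as above gives
\begin{equation}\label{eq:liftlen}
\Lambda(T_j,y)\ge|\ve y{s_j}|\,\Lambda(T,p).
\end{equation}

\paragraph{Step 4: an eigenvector of $T'$.}
Let $\delta=1-\lambda\in(0,1]$ and $\theta_0=1-\delta/42$. For $\theta\in[\theta_0,1]$ define
\[
\rho=\lambda/\theta,\qquad\tau=2+\lambda-\rho,\qquad K=\|(I-\theta Q)^{-1}v_1\|^2 .
\]
The inverse exists because $(I-\theta Q)\sum_{j=0}^{N-1}\theta^jQ^j=(1+\theta^N)I$. Since $\theta\ge\max\{\lambda,41/42\}$, we have $\lambda\le\rho\le1$ and $81/41\le\tau\le2$. Keeping only the component in $\R^2$, and using $\frac14+\pi^2<\frac{81}8$, we get
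\begin{equation}\label{eq:K}
K\ge\frac{1/2}{(1-\theta)^2+4\theta\sin^2\frac\pi{2N}}\ge\frac{N^2/2}{\frac14+\pi^2}>\frac{42^2}{81}.
\end{equation}
Consider the equation in $\theta$
\begin{equation}\label{eq:root}
(1-\theta^2)K=\frac{2-\lambda-\rho}{\tau}.
\end{equation}
At $\theta=1$ the left side is $0$ and the right side is $\delta>0$. At $\theta=\theta_0$ we have $1-\theta^2\ge83\delta/42^2$. So the left side exceeds $83\delta/81$, while the right side is at most $2\delta/\tau\le82\delta/81$. By continuity, \eqref{eq:root} has a solution $\theta\in(\theta_0,1)$, which we now fix. Put $\lambda'=\theta^N$. Bernoulli's inequality gives $1-\delta/2<\lambda'<1$, which is the first part of \eqref{eq:goal}.

Define
\begin{equation}\label{eq:u}
u=\tau(I-\theta Q)^{-1}v_1=\frac\tau{1+\theta^N}\sum_{j=1}^N(-\theta)^{j-1}\tilde v_j\ \in U .
\end{equation}
Then $u-\tau v_1=\theta Qu$ and $\|u\|^2=\tau^2K$. Taking squared norms in the first identity and using \eqref{eq:root}, we find
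\[
\ve{v_1}u=\frac\tau2\big(1+(1-\theta^2)K\big)=2-\rho .
\]
Let $y_j=(-\theta)^j\rho\,p+\theta^jQ^ju$ for $0\le j\le N$. The components of $y_{j-1}$ along $p$ and $\tilde v_j$ are $(-\theta)^{j-1}\rho$ and $(-\theta)^{j-1}(2-\rho)$. By \eqref{eq:avg}, $T_j$ replaces both by $-\lambda(-\theta)^{j-1}=(-\theta)^j\rho$. The component in $U$ therefore becomes
\[
\theta^{j-1}Q^{j-1}u-(-\theta)^{j-1}\tau\tilde v_j=\theta^{j-1}Q^{j-1}(u-\tau v_1)=\theta^jQ^ju .
\]
Thus $T_jy_{j-1}=y_j$. Since $N$ is odd and $Q^N=-I$, we obtain $T'y_0=y_N=-\lambda'y_0$. So $(T',p',\lambda')$ is a flip, with $p'=y_0/\|y_0\|$.

By \eqref{eq:K}, $\|u\|>\frac{81}{41}\cdot\frac{42}9>9$. By \eqref{eq:M}, \eqref{eq:u} and $\theta^N\ge\frac12$, we have $\|u\|\le\frac43\cdot2.4\sqrt{21}<14.7$. Hence
\begin{equation}\label{eq:y0}
9<\|y_0\|<15 .
\end{equation}
Also $|\ve{y_{j-1}}{s_j}|=\sqrt2\,\theta^{j-1}$ and $\sum_{j=1}^N\theta^{j-1}\ge\sum_{j=1}^N(1-\frac{j-1}{42})=16$. By \eqref{eq:super} and \eqref{eq:liftlen},
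\[
\Lambda(T',p')\ge\frac{16\sqrt2}{15}\Lambda(T,p)>\frac32\Lambda(T,p).
\]
This completes the proof of \eqref{eq:goal}.

\paragraph{Step 5: the largest eigenvalue.}
Let $B_l$, $A_l=B_l^*B_l$, $p_l$ and $\lambda_l$ be the objects obtained after $l$ applications of the construction. The coordinates form blocks $0,1,\dots,l$, where block $0$ has size $1$ and the others have size $N$. We pad vectors and matrices with zero blocks when needed. With $p=p_{l-1}$,
\begin{equation}\label{eq:B}
B_l(x,\alpha)=DB_{l-1}x+(\one^T\alpha)\,p-M\alpha .
\end{equation}
Let $\gamma_l=B_l^*p_l$. With $\rho,u,y_0$ taken from the $l$-th application,
\[
\gamma_0=1,\qquad\gamma_l=\frac1{\|y_0\|}\big(\sqrt2\,\rho\,\gamma_{l-1},\ \ \rho\one-M^*u\big).
\]
By \eqref{eq:y0}, the multiplier of $\gamma_{l-1}$ is at most $\sqrt2/9<1/6$. The last block has norm at most $\sqrt{21}/9+2.4<3$. So block $j$ of $\gamma_l$ has norm at most $3\cdot6^{j-l}$.

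Computing the inner products of the new basis vectors gives
\[
A_l=\begin{pmatrix}A_{l-1}&0\\0&M^*M-\one\one^T\end{pmatrix}+w_lw_l^T,\qquad
w_l=\begin{pmatrix}\gamma_{l-1}\\ \sqrt2\,\one\end{pmatrix}.
\]
Hence $A_d\preceq5.75\,I+\sum_{l=1}^dw_lw_l^T$. We use the Schur test: if the norms of the blocks of a matrix sum to at most $C$ along every block row and every block column, then the matrix has norm at most $C$. For $[w_1,\dots,w_d]$ these sums are at most $\sqrt{42}+3\cdot\frac65<10.1$. Therefore $\|A_d\|\le5.75+10.1^2<108$.

\paragraph{Step 6: the smallest eigenvalue.}
Let $y^\perp\in V\cap p^\perp$, $t\in\R$ and $u'\in U$, where $V$ is the space before the $l$-th application. Inverting \eqref{eq:B} gives
\begin{equation}\label{eq:Binv}
B_l^{-1}(y^\perp+tp+u')=\Big(B_{l-1}^{-1}y^\perp+\frac{t+\one^TM^{-1}u'}{\sqrt2}\,\eta_{l-1},\ \ -M^{-1}u'\Big),
\end{equation}
where $\eta_l:=B_l^{-1}p_l$ and $\eta_0=1$. Since $N$ is odd, \eqref{eq:u} gives $\one^TM^{-1}u=\tau/(1+\theta)\le84/83$. So $\eta_l$ consists of $\eta_{l-1}$ multiplied by a positive factor of at most $(1+\frac{84}{83})/(9\sqrt2)<1/6$, followed by a block of norm at most $\sqrt2$. Thus block $j$ of $\eta_l$ has norm at most $\sqrt2\cdot6^{j-l}$.

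Let $Z_l$ be the restriction of $B_l^{-1}$ to $U$. We expand $A_l^{-1}=B_l^{-1}(B_l^{-1})^*$ over the three orthogonal components in \eqref{eq:Binv}:
\[
A_l^{-1}=\big(A_{l-1}^{-1}-\eta_{l-1}\eta_{l-1}^T\big)+\tfrac12\eta_{l-1}\eta_{l-1}^T+Z_lZ_l^*\ \preceq\ A_{l-1}^{-1}+Z_lZ_l^* .
\]
Block $l$ of $Z_l$ has norm $\sqrt2$. Since $\|\one^TM^{-1}\|\le\sqrt{42}$, block $j<l$ has norm at most $\sqrt{42}\cdot6^{j-l+1}$. The Schur test gives $\|[Z_1,\dots,Z_d]\|\le\sqrt2+\frac65\sqrt{42}<9.2$. Therefore $\|A_d^{-1}\|\le1+9.2^2<87$.

\paragraph{Step 7: conclusion.}
Take $A=A_d$, whose spectrum lies in $[1/87,108]$ by Steps 5 and 6. Let $(T,p_d,\lambda_d)$ be its flip. By \eqref{eq:goal}, $\|T\|\ge\lambda_d>1-2^{-d}$. So some covering word $W$ has $\|W\|>1-2^{-d}$. The reversed word is also covering, and its product is $W^*$.

Choose $x_0$ so that $B_dx_0$ is a top eigenvector of $W^*W$, and apply $W$ and its reversal alternately. Each application is a round, and each multiplies $F$ by exactly $\|W\|^2\ge1-2^{1-d}$. This proves (i).

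Finally, \eqref{eq:goal} gives $\Lambda(T,p_d)>(3/2)^d$. So some word $W$ has $\len(W,p_d)>(3/2)^d$, which proves (ii) with $x_0=B_d^{-1}p_d$.\qed

\subsection{Proof of Corollary~\ref{cor:svm}}

The problem is structured and $a_i\ne0$, so Theorem~\ref{thm:rate} applies. Let $x^*$ be a solution and $w^*=w(x^*)$. By strong duality, $-F^*=P(w^*)\le P(0)=1$. Hence
\[
e:=F(x_k)-F^*\le(1-1/c_n)^r\le1 .
\]
With $w=w(x_k)$, inequality \eqref{eq:breg} gives $\frac\nu2\|w-w^*\|^2\le e$. The average hinge loss is $1$-Lipschitz and $\nu\|w^*\|\le1$, so
\[
P(w)-P(w^*)\le2\|w-w^*\|+\frac\nu2\|w-w^*\|^2\le2\sqrt{2e/\nu}+e .
\]
The duality gap equals $P(w)-P(w^*)+e$, and $e\le\sqrt e$ gives the stated bound.\qed

\end{document}
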